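\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\Sieve}{\mathrm{Sieve}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Sq}{\Sigma_q}
\newcommand{\Cpk}{\mathcal{C}^{\pk}_{\delta}}
\newcommand{\subseq}{\sqsubseteq}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}
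\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\gm}[1]{\gamma_q^{(#1)}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}

\title{The Adversarial-Deletion Ceiling for Public-Key Pseudorandom\\
Codes Is Tight under Permuted Reed--Solomon and Planted XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public-key pseudorandom code (PRC) lets anyone produce codewords that look
uniform, while the holder of a secret key can decode them from noise. Dehmel and
Li proved that, over a fixed alphabet of size $q$, no multi-message public-key PRC
decodes uniquely from a fraction $\delta>1-\gamma_q$ of deletions chosen with
knowledge of the public key and the codeword. Here $\gamma_q$ is the
Chv\'atal--Sankoff constant.

We turn this ceiling into an exact threshold under two hardness assumptions: the
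permuted Reed--Solomon conjecture for every polynomially growing dimension, and
the hardness of planted $t$-XOR for large constant $t$, both for circuits and with
computable parameters. For every $\delta<1-\gamma_q$ they yield a polynomial-time
public-key PRC that corrects every pattern of $\delta n$ deletions.
Unconditionally, we extend the impossibility to $\delta=1-\gamma_q$, for channels
that are told their integer deletion budget. The corresponding statements hold for
each constant list size $L$, with the constant of $L+1$ strings in place of
$\gamma_q$. Under the same assumptions, the threshold for key-independent channels
is exactly $1-1/q$, which conditionally answers a question of Dehmel and Li.
\end{abstract}

\section{Introduction}\label{sec:intro}

Christ and Gunn~\cite{CG} defined a \emph{pseudorandom code} (PRC) as a keyed code
that combines two guarantees: no efficient observer can tell its codewords from
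uniform strings, and the secret key recovers the message after corruption. Their
motivation was watermarking generated text. Removing words is among the simplest
ways to attack such a watermark, so deletions are a natural noise model.

Dehmel and Li~\cite{DL} found a limit on the deletions that a public-key PRC can
correct. Two uniform $q$-ary strings of length $n$ have a longest common
subsequence (LCS) of length about $\gamma_qn$, and therefore so do two pseudorandom
codewords. A channel holding the public key can encode a second message and delete
down to a common subsequence. This excludes unique decoding for every
$\delta>1-\gamma_q$. Their theorem leaves the whole range $0<\delta\le1-\gamma_q$
undecided. Indeed, we know of no earlier public-key PRC over a fixed alphabet that
tolerates any constant fraction of adversarial deletions. We ask where in this
range the true threshold lies.

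\subsection{Our results}

Assume the permuted Reed--Solomon conjecture and the hardness of planted XOR, in
the forms stated in Section~\ref{sec:assumptions}. We prove that, for every fixed
$q\ge2$, a uniquely decodable multi-bit public-key PRC robust against
public-key-dependent $\delta$-deletion channels exists \emph{if and only if}
\[
\delta<1-\gamma_q
\]
(Theorem~\ref{thm:main}). The ``only if'' direction is unconditional. It adds the
endpoint to the theorem of~\cite{DL}, with the convention that a channel is told
its budget $\lfloor\delta n\rfloor$. The ``if'' direction is our main contribution.
The code carries $\lambda$-bit messages and has polynomial-time algorithms. With
overwhelming probability over the keys, it corrects all admissible deletion
patterns in all codewords, even those chosen with the secret key. In binary this
covers $\delta=0.1737$, by Lueker's bound $\gamma_2\le0.826280$~\cite{Lueker}.

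Under the same assumptions and convention, the exact threshold for list size $L$ is
$1-\gm{L+1}$, where $\gm r$ is the LCS constant of $r$ strings
(Theorem~\ref{thm:list}). For channels that see the codeword but no key it is
$1-1/q$ (Theorem~\ref{thm:indep}). Dehmel and Li asked for the latter threshold in
the binary interval $(1-\gamma_2,1/2)$. Under our assumptions the entire interval
is achievable.

The construction publishes $t$ tables of noisy, secretly relabelled Reed--Solomon
codewords, and the encoder adds one entry from each table. The first assumption
makes the tables look uniform, and the second then makes the sum look uniform. The
difficulty is decoding. The relabellings are nonlinear, so the sum is not itself a
relabelled Reed--Solomon codeword, and after deletions each of its symbols is known
only to lie in a large set. Our \emph{Sieve Lemma} (Lemma~\ref{lem:sieve})
nevertheless finds a short list containing the chosen entries, in time polynomial
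in the table size with an exponent independent of $t$. It alternates between
filtering candidate symbols on a fresh group of coordinates and extending the
survivors to all coordinates by polynomial interpolation.

\subsection{Related work}\label{sec:related}

The closest construction is due to Christ, Golowich, Gunn, Moitra, and
Wichs~\cite{CGGMW}. They introduced the permuted codes conjecture and used it to
build secret-key binary PRCs for some constant rate of worst-case edits. They note
that they do not know how to obtain public encoding by their methods. We take from
them the assumption and the approach of handling edits through list recovery of a
hidden algebraic code.

Known public-key PRCs tolerate random deletions~\cite{CG}, constant rates of
substitutions~\cite{CG,DFV}, or sublinearly many oblivious edits~\cite{HLMZ}.
Golowich and Moitra~\cite{GM} handle a constant edit rate over alphabets of
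polynomial size. Wang, Wang, Yu, and Zheng~\cite{WWYZ} show, in their fully
black-box model, that over a bounded alphabet a constant edit rate cannot be
reached generically from PRCs for substitutions or random edits. Our decoder uses
the algebra of Reed--Solomon codes directly.

Several of our tools are known. The collision channels are those of~\cite{DL}, and
the counting of block decompositions in Lemma~\ref{lem:endpoint} adapts
Alexander's method~\cite{Alexander}. Lemma~\ref{lem:closure} is a version of the
closure bound of Nie and Wang~\cite{NW}, and Lemma~\ref{lem:moment} is a moment
bound of the kind used for simple tabulation hashing~\cite{PT}. Publishing
secret-key ciphertexts and combining some of them is the usual route from
homomorphic to public-key encryption~\cite{Rothblum}, though here no homomorphism
is available. Decoding windows of the received word and then list decoding an outer
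Reed--Solomon code follows Guruswami and Wang~\cite{GW}. The role of $1-\gamma_q$
as the deletion radius of random codes is discussed in~\cite{BGH}.

\section{Preliminaries and combinatorial input}\label{sec:prelim}

\subsection{Adversarial channel models}\label{sec:model}

A \emph{$\delta$-deletion channel} receives a word $x$ of length $n$ and always
returns a subsequence obtained by at most $\lfloor\delta n\rfloor$ deletions. The
class $\Cpk$ consists of the PPT $\delta$-deletion channels whose input is
$(1^\lambda,\pk,x)$ together with the integer $\lfloor\delta n\rfloor$. A channel
is \emph{key-independent} if it receives neither key.

The model of~\cite{DL} does not supply the budget as an input. For rational
$\delta$ the channel can compute it, so the two classes agree. Passing to a
slightly smaller rational shows that our negative results hold in their model
whenever $\delta$ is strictly above the threshold. The convention matters only at
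the threshold itself, where we do not know how to compute the budget efficiently.
Our positive results allow computationally unbounded channels and are unaffected.

\subsection{Definitions and notation}\label{sec:definitions}

Throughout, $q\ge2$ is constant and $\Sq:=\mathbb Z/q\mathbb Z$. We write
$y\subseq x$ if $y$ is a subsequence of $x$. A \emph{substring} is a contiguous
subsequence. For a constant $r\ge2$ and independent uniform
$U_1,\dots,U_r\in\Sq^n$, put
\[
\mathcal L_n:=\LCS(U_1,\dots,U_r),\qquad
\gm r:=\lim_{n\to\infty}\E\mathcal L_n/n,\qquad \gamma_q:=\gm2 .
\]
Superadditivity gives the limit and the bound $\E\mathcal L_n\le\gm rn$. We have
$1/q\le\gm r\le\gamma_q<1$. The first inequality follows by matching zeros only,
and the last is due to Chv\'atal and Sankoff~\cite{CS}. Changing one symbol changes
$\mathcal L_n$ by at most one, so McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
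\Pr\big[|\mathcal L_n-\E\mathcal L_n|\ge x\big]\le2\exp\big(-2x^2/(rn)\big).
\end{equation}

\begin{definition}[Public-key pseudorandom code]\label{def:prc}
A \emph{public-key PRC} consists of three PPT algorithms. $\KGen(1^\lambda)$
outputs $(\sk,\pk)$, $\Enc(\pk,m)$ maps a message $m\in\bits^{k(\lambda)}$ to a word
in $\Sq^{n(\lambda)}$, and $\Dec(\sk,z)$ outputs a set of messages. The lengths $n$
and $k$ are polynomially bounded and polynomial-time computable. Given $\pk$, every
PPT distinguisher must have negligible advantage in telling the oracle
$\Enc(\pk,\cdot)$ from an oracle that answers each query with a fresh uniform word.

The code is \emph{multi-bit} if $k\ge1$. It has \emph{list size $L$} if $\Dec$
never outputs more than $L$ messages, and is \emph{uniquely decodable} if it has
list size one.
\end{definition}

\begin{definition}[Robustness]\label{def:robust}
A PRC is \emph{robust} against a class of channels if, for each channel in the
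class, the probability that the decoded set omits the transmitted message is
bounded by a negligible function not depending on the message. The probability is
over the keys and all coins.

It is \emph{worst-case $\delta$-robust} if, except with negligible probability over
the keys, $m\in\Dec(\sk,z)$ for every message $m$, every possible encoding $x$ of
$m$, and every $z\subseq x$ with $|z|\ge(1-\delta)n$. This implies robustness
against $\Cpk$.
\end{definition}

\subsection{Hardness assumptions}\label{sec:assumptions}

Let $N$ be a power of two and $\F:=\F_N$. Choose a uniform ordering
$\alpha_1,\dots,\alpha_N$ of $\F$ and independent uniform permutations
$\pi_1,\dots,\pi_N$ of $\F$. A \emph{permuted Reed--Solomon sample} of dimension
$d$ and noise $\eta$ is obtained by drawing a uniform $f\in\F[X]$ of degree less
than $d$, forming $(\pi_j(f(\alpha_j)))_{j\in[N]}$, and independently resampling
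each coordinate uniformly with probability $\eta$. All samples share the hidden
ordering and permutations.

\begin{assumption}[Permuted Reed--Solomon]\label{ass:rs}
For all rational $\varepsilon,\eta\in(0,1)$ and every integer $c\ge1$ there is
$N_0$ with the following property. For $N\ge N_0$, no circuit of size $N^c$
distinguishes up to $N^c$ samples of dimension $\lceil N^\varepsilon\rceil$ and
noise $\eta$ from independent uniform words with advantage greater than $N^{-c}$.
\end{assumption}

This is the Reed--Solomon case of~\cite[Conjecture~3.1]{CGGMW}, stated for
circuits. Their Conjecture~3.2 singles out $\varepsilon=1/5$, whereas we need
arbitrarily small $\varepsilon$. We assume nothing about other codes. The
distinguisher of Liu and Sakzad~\cite{LS} has estimated cost $2^{\Theta(d\log d)}$,
which is consistent with the assumption.

\begin{assumption}[Planted XOR]\label{ass:xor}
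There is an integer $\beta\ge1$ such that for every integer $c\ge1$ there are
$t\ge c$ and $M_0$ with the following property. Let $M\ge M_0$ and
$\ell\le M^{1/\beta}$. Draw independent uniform vectors $V_{l,i}\in\F_2^\ell$ for
$l\in[t]$, $i\in[M]$, and uniform indices $i_1,\dots,i_t\in[M]$. No circuit of size
$M^c$, given all the $V_{l,i}$, distinguishes $\sum_lV_{l,i_l}$ from an independent
uniform vector with advantage greater than $M^{-c}$.
\end{assumption}

This is a $t$-list decision form of the planted XOR problem studied by Agrawal et
al.~\cite{ASSVV}. Christ and Gunn~\cite{CG} use another variant to build PRCs.
Meeting in the middle takes time about $M^{t/2}$, and we require only that the true
exponent be unbounded in $t$.

As part of the two assumptions, we take $N_0$, $t$, and $M_0$ to be computable from
the constants that precede them. This is used only to make our algorithms uniform.
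Without it, they need one integer $t(\lambda)$ of advice.

\subsection{LCS tails and transfer}\label{sec:combinatorial}

\begin{lemma}[Embedding a fixed string]\label{lem:embed}
Let $U\in\Sq^a$ have independent coordinates, all but at most $a'$ of them uniform.
If $\kappa>0$ and $y$ is a fixed string with $|y|\ge a'+(1/q+\kappa)a$, then
$\Pr[y\subseq U]\le e^{-2\kappa^2a}$.
\end{lemma}
\begin{proof}
Scan $U$ and match the symbols of $y$ greedily. This succeeds whenever
$y\subseq U$. Given the past, a uniform coordinate matches the next symbol with
probability $1/q$. The number of matches is therefore stochastically dominated by
$a'+\Bin(a,1/q)$, and Hoeffding's inequality applies.
\end{proof}

At the endpoint we need $\mathcal L_n$ to reach $\gm rn$. That value is at least
the mean, so concentration does not help. The next lemma shows that it is still
reached with inverse-polynomial probability.

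\begin{lemma}[Reaching the limiting value]\label{lem:endpoint}
For all $q,r\ge2$ there is an integer $C_0$ such that, for every $n\ge1$,
\[
\Pr\big[\mathcal L_n\ge\gm rn\big]\ge(2n)^{-C_0}.
\]
\end{lemma}
\begin{proof}
The probability is always positive, so we may fix a large $n$. Write
$\gamma:=\gm r$ and $\tau:=(2n)^{-4(r+2)}$. A \emph{shape} is a pair
$(v,k)\in\mathbb Z_{\ge0}^r\times\mathbb Z_{\ge0}$. Its \emph{size} is
$|v|:=\sum_iv_i$ and its \emph{excess} is $k-\gamma|v|/r$. Let $p(v,k)$ be the
probability that independent uniform strings of lengths $v_1,\dots,v_r$ have a
common subsequence of length $k$. This is symmetric in the coordinates of $v$, and
concatenation gives
\begin{equation}\label{eq:super}
p(v+v',k+k')\ge p(v,k)\,p(v',k').
\end{equation}
Call a shape \emph{likely} if $p(v,k)\ge\tau$. Let $\Delta$ be the largest excess of
a likely shape of size at most $n$. For $b:=\lceil3/(1-\gamma)\rceil$, the shape
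$((b,\dots,b),b)$ has constant size and constant probability. Hence $\Delta\ge3$
when $n$ is large.

\emph{Claim: for every $1\le\ell\le n$, some likely shape of size $\ell$ has excess
at least $-\Delta$.} Suppose this fails for $\ell$. Take $r$ independent uniform
strings of length $K$, where $K\to\infty$ with $n$ fixed. Represent an LCS by a
path from $(0,\dots,0)$ to $(K,\dots,K)$ in which each step advances one string by
one position and each matched $r$-tuple occupies $r$ consecutive steps. An interval
of steps has a shape, given by its displacement and the number of matches wholly
inside it.

Cut the path greedily, ending a piece as soon as its excess exceeds $\Delta$ or its
size reaches $\ell$. Let $a\ge\lfloor rK/\ell\rfloor$ be the number of completed
pieces, and let $a'$ of them be unlikely. A step raises the excess by at most one,
so every piece has excess at most $\Delta+1$, and the unfinished remainder has
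excess at most $\Delta$. A likely completed piece cannot have excess above $\Delta$.
It therefore has size $\ell$, and so has excess below $-\Delta$. Each cut splits at
most one match, whence
\[
\mathcal L_K-\gamma K-a\ \le\ (\Delta+1)a'-\Delta(a-a')+\Delta .
\]
By~\eqref{eq:mcd}, $\mathcal L_K/K\to\gamma$ in probability. Since $a=\Omega(K)$
and $(\Delta-1)/(2\Delta+1)\ge2/7$, we obtain $a'\ge a/4$ with probability tending
to one.

On the other hand, a piece has at most $(2n)^{r+1}$ possible shapes. A fixed
sequence of $a$ shapes prescribes common subsequences in fixed disjoint blocks of
the strings. If at least a quarter of its shapes are unlikely, these subsequences
all exist with probability at most $\tau^{a/4}$. Thus
\[
\Pr[a'\ge a/4]\ \le\sum_{j\ge\lfloor rK/\ell\rfloor}\big((2n)^{r+1}\tau^{1/4}\big)^j
=\sum_{j\ge\lfloor rK/\ell\rfloor}(2n)^{-j}\longrightarrow0 .
\]
This contradiction proves the claim.

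\emph{Conclusion.} Take a likely shape of excess $\Delta$ and size at most $n$. If
its size is below $n$, add the shape of complementary size supplied by the claim.
By~\eqref{eq:super}, the result $(v,k)$ satisfies $|v|=n$, $k\ge\gamma n/r$, and
$p(v,k)\ge\tau^2$. The $r$ cyclic shifts of $v$ sum to $(n,\dots,n)$. A second use
of~\eqref{eq:super} gives $\Pr[\mathcal L_n\ge\gamma n]\ge\tau^{2r}$.
\end{proof}

\begin{lemma}[Transfer at the endpoint]\label{lem:transfer}
Consider a public-key PRC with at least $r$ messages. Let $x_1,\dots,x_r$ be
independent encodings of the first $r$ messages under one sampled public key. Then
\[
\Pr\big[\LCS(x_1,\dots,x_r)\ge\gm rn\big]\ \ge\
\frac1{\lambda(2n)^{C_0}+1}-\negl(\lambda).
\]
\end{lemma}
\begin{proof}
A distinguisher draws $Q:=\lambda(2n)^{C_0}$ uniform $r$-tuples of words and records
their largest LCS length $k^\ast$. It then queries the $r$ messages, and accepts if
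the answers have LCS length at least $k^\ast$. This takes polynomial time and needs
no knowledge of $\gm r$. With the uniform oracle, symmetry gives acceptance
probability at least $1/(Q+1)$. Pseudorandomness carries this bound to the real
oracle with negligible loss. Finally, Lemma~\ref{lem:endpoint} gives
$\Pr[k^\ast<\gm rn]\le e^{-\lambda}$.
\end{proof}

\section{Main sieve lemma and deletion threshold}\label{sec:main}

\subsection{Sieve lemma}\label{sec:sieve}

We first solve the algebraic problem behind the decoder. It involves neither
deletions nor hardness assumptions. Fix integers $s,t\ge1$ and a rational
$\kappa\in(0,1)$. Let $N$ be a power of two, large in terms of these constants, and
set
\begin{equation}\label{eq:sieveparams}
\F:=\F_N,\qquad G:=\F^s,\qquad D:=st+1,\qquad
d:=\lceil N^{1/(4D)}\rceil,\qquad M:=N^t .
\end{equation}
Let $\alpha_1,\dots,\alpha_N$ be an ordering of $\F$. For each $l\in[t]$, let
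$f_{l,1},\dots,f_{l,M}$ be distinct $s$-tuples of polynomials of degree less than
$d$, viewed as maps $\F\to G$. Let $g_{l,j}$, for $l\in[t]$ and $j\in[N]$, be
independent uniform permutations of $G$. A \emph{seed} is a tuple
$\bi=(i_1,\dots,i_t)\in[M]^t$, and its $j$-th symbol is
\begin{equation}\label{eq:u}
u_j(\bi):=\sum_{l=1}^tg_{l,j}\big(f_{l,i_l}(\alpha_j)\big)\in G .
\end{equation}

\begin{lemma}[Sieve Lemma]\label{lem:sieve}
There is a deterministic algorithm $\Sieve$ which, given the data above and sets
$S_1,\dots,S_N\subseteq G$, outputs at most $M$ seeds in time $N^{O(D)}=M^{O(s)}$,
with absolute implied constants, and has the following property.

Fix a family $\mathcal S$ of at most $N^{2sN}$ tuples $(S_1,\dots,S_N)$, each with
$|S_j|\le N^{-2}|G|$ for all $j$. Except with probability $2^{-N}$ over the
permutations, for every tuple in $\mathcal S$ the output contains every seed $\bi$
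such that $u_j(\bi)\in S_j$ for at least $\kappa N/2$ indices $j$.
\end{lemma}

The proof uses two auxiliary facts. Put $h:=\lceil N^{1-1/(2D)}\rceil$, and let $W$
be the space of polynomials over $\F$ in $D$ variables with degree less than $h$ in
each. For $T\subseteq\F^D$, let $\cl(T)$ be the set of common zeros in $\F^D$ of
the members of $W$ that vanish on $T$. Linear algebra computes it in time
$N^{O(D)}$.

\begin{lemma}[Closure bound, after~\cite{NW}]\label{lem:closure}
For every $T\subseteq\F^D$, $|\cl(T)|\le(N/h)^D|T|\le\sqrt N\,|T|$.
\end{lemma}
\begin{proof}
Regard evaluation at a point as a linear functional on $W$. The functionals at
points of $\cl(T)$ lie in the span of those at points of $T$. By interpolation, the
functionals at the points of a product of $D$ sets of size $h$ are linearly
independent. Such a product thus contains at most $|T|$ points of $\cl(T)$. A
uniformly random one contains $(h/N)^D|\cl(T)|$ of them in expectation.
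\end{proof}

\begin{lemma}[Moment bound]\label{lem:moment}
Let $g_1,\dots,g_t$ be independent uniform permutations of $G$. Fix $Z\subseteq G^t$
and $S\subseteq G$ with $|S|\le p|G|$, and let $Y$ count the $a\in Z$ with
$\sum_lg_l(a_l)\in S$. For every integer $1\le v\le|G|/2$,
\[
\Pr\big[Y>4p|Z|+2v^t\big]\le2^{-v}.
\]
\end{lemma}
\begin{proof}
Fix $k<v$ points of $Z$ and condition on the values of the permutations at their
coordinates. At most $k^t$ points $a$ have the property that every $a_l$ is the
$l$-th coordinate of one of the fixed points. For any other $a$, some $g_l(a_l)$ is
uniform on at least $|G|/2$ values and independent of the other summands. Such an
$a$ is counted with conditional probability at most $2p$. Summing over the $k$
points gives $\E Y^{k+1}\le(2p|Z|+v^t)\E Y^k$. Hence $\E Y^v\le(2p|Z|+v^t)^v$, and
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
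\emph{Construction.} Let $A$ be the least power of two with $A\ge4D/\kappa$, and put
$\zeta:=\kappa/(8A)$ and $v:=(\log_2N)^2$. Partition $[N]$ into $A$ consecutive
\emph{groups} of equal size, and identify $\F^D$ with $\F\times G^t$. The procedure
is Algorithm~\ref{alg:sieve}.

\begin{algorithm}[H]
\caption{$\Sieve(S_1,\dots,S_N)$}\label{alg:sieve}
\begin{algorithmic}[1]
\For{each increasing sequence $I_1,\dots,I_D$ of distinct groups}
  \State $T_0\gets\F^D$
  \For{$k=1,\dots,D$}
    \For{$j\in I_k$}
      \State $Z_j\gets\{a\in G^t:(\alpha_j,a)\in\cl(T_{k-1})\}$
      \State $Z'_j\gets\{a\in Z_j:\sum_lg_{l,j}(a_l)\in S_j\}$
      \State call $j$ \emph{heavy} if $|Z'_j|>4N^{-2}|Z_j|+2v^t$
    \EndFor
    \State $T_k\gets\{(\alpha_j,a):j\in I_k\text{ is not heavy},\ a\in Z'_j\}$
  \EndFor
  \For{$l\in[t]$}
    \State $\Pi_l\gets\{(\alpha,a_l):(\alpha,a)\in T_D\}$
    \State $\Lambda_l\gets\{i\in[M]:\text{the graph of $f_{l,i}$ has at least
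           $\zeta N$ points in }\Pi_l\}$
  \EndFor
  \State if $|\Lambda_l|\le\sqrt N$ for all $l$, add
         $\Lambda_1\times\dots\times\Lambda_t$ to the output\label{line:out}
\EndFor
\end{algorithmic}
\end{algorithm}

There are at most $2^A$ sequences of groups. For large $N$, the running time is
therefore $N^{O(D)}$ and the output has at most $2^AN^{t/2}\le M$ elements.

\emph{The candidate sets shrink.} Because heavy indices are discarded,
Lemma~\ref{lem:closure} gives
\[
|T_k|\le4N^{-2}|\cl(T_{k-1})|+2v^tN\le|T_{k-1}|/N+2v^tN .
\]
Since $|T_0|=N^D$, we get $|\Pi_l|\le|T_D|\le5v^tN$. The graphs of two distinct
tuples $f_{l,i}$ share fewer than $d$ points. If $\Lambda_l$ had at least
$\nu:=\lceil\sqrt N\rceil$ elements, inclusion--exclusion would give
$|\Pi_l|\ge\nu\zeta N-\nu^2d=\Omega(N^{3/2})$, which is impossible for large $N$.
So the test in line~\ref{line:out} always passes.

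\emph{Few indices are heavy.} Fix a tuple in $\mathcal S$, a sequence of groups, and
a round $k$. Condition on the permutations at all indices in
$I_1\cup\dots\cup I_{k-1}$. This fixes $Z_j$ for every $j\in I_k$, while the
permutations at these indices remain independent and uniform. By
Lemma~\ref{lem:moment}, the indices of $I_k$ are heavy independently, each with
probability at most $2^{-v}$. A union bound shows that, except with probability
\[
N^{2sN}\cdot2^A\cdot D\cdot2^N\cdot2^{-v\zeta N}\le2^{-N},
\]
every round has fewer than $\zeta N$ heavy indices, for every tuple in $\mathcal S$
and every sequence of groups. Assume this from now on.

\emph{The seed survives.} Let $\bi$ be as in the statement, and say that $j$
\emph{agrees} if $u_j(\bi)\in S_j$. The groups with fewer than $2\zeta N$ agreeing
indices contain at most $\kappa N/4$ of them in total. Hence at least
$\kappa A/4\ge D$ groups have $2\zeta N$ or more. Consider the iteration that uses
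$D$ such groups, and let
\[
\Gamma:=\big\{(\alpha,f_{1,i_1}(\alpha),\dots,f_{t,i_t}(\alpha)):\alpha\in\F\big\}.
\]
Clearly $\Gamma\subseteq\cl(T_0)$. If $\Gamma\subseteq\cl(T_{k-1})$, then each
agreeing index of $I_k$ that is not heavy puts a point of $\Gamma$ in $T_k$. Thus
$|\Gamma\cap T_k|\ge\zeta N$. A member of $W$ restricts on $\Gamma$ to a univariate
polynomial of degree less than
\[
Dhd=O\big(N^{1-1/(4D)}\big)<\zeta N .
\]
If it vanishes on $T_k$, it therefore vanishes on all of $\Gamma$, so
$\Gamma\subseteq\cl(T_k)$. By induction $|\Gamma\cap T_D|\ge\zeta N$. Hence
$i_l\in\Lambda_l$ for every $l$, and $\bi$ is output.
\end{proof}

\subsection{The public-key code}\label{sec:code}

Fix a rational $\delta\in[0,1-1/q)$ and define the constants
\[
\kappa:=\tfrac13(1-\delta-1/q),\qquad\theta:=1/q+\kappa,\qquad
s:=1+\lceil2q/\kappa^2\rceil ,
\]
so that $1-\delta=\theta+2\kappa$. We first describe a code for each constant
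$t\ge10\beta$, where $\beta$ comes from Assumption~\ref{ass:xor}. In
Proposition~\ref{prop:code} we let $t$ grow. Until then, $\lambda$ is large in
terms of $t$. Each such requirement comes from an explicit inequality and holds
beyond a bound computable from $t$.

\paragraph{Parameters.}
Let $N$ be the least power of two with $N^t\ge\lambda^{5\beta}$, and
adopt~\eqref{eq:sieveparams}. Let $J$ be the least power of two with
$J\ge\lambda^3$, and let $\K:=\F_J$. A codeword consists of $J$ \emph{segments},
indexed by $b\in\K$. Each segment consists of $N$ \emph{blocks} of
$B:=\lfloor\log_qN^{s-1}\rfloor$ symbols. Put $n_0:=NB$, $n:=Jn_0$, and
$\ell:=JNs\log_2N+qn$. Since $\lambda^{1/t}\le N\le2\sqrt\lambda$, for large
$\lambda$ we have
\begin{equation}\label{eq:sizes}
n_0\le\lambda,\qquad\lambda^3\le n\le\lambda^4,\qquad\ell\le\lambda^5,\qquad
\lambda^{5\beta}\le M\le\lambda^{5\beta+1},\qquad M^t\le2^\lambda .
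\end{equation}
As additive groups, $\F_2^\ell=G^{\K\times[N]}\times\F_2^{qn}$.

\paragraph{Rounding to the alphabet.}
Fix $G_0\subseteq G$ of size $q^B\lfloor|G|/q^B\rfloor$ and a map
$\psi:G_0\to\Sq^B$ whose fibres have equal size. Note that
$|G\setminus G_0|\le|G|/N$. Define $\Psi:\F_2^\ell\to\Sq^n$ as follows. On input
$((u_{b,j}),\xi)$, read $\xi$ as an integer and reduce it modulo $q^n$ to obtain a
word in $\Sq^n$. Then overwrite block $(b,j)$ with $\psi(u_{b,j})$ whenever
$u_{b,j}\in G_0$. On a uniform input, the output is within statistical distance
$q^n/2^{qn}\le2^{-n}$ of uniform.

\paragraph{Key generation.}
Make the following choices independently. We ignore the statistical error
$2^{-\lambda}$ incurred by sampling them with fair coins.
\begin{enumerate}
\item Choose a uniform ordering $\alpha_1,\dots,\alpha_N$ of $\F$. For each $b\in\K$
and $l\in[t]$, choose uniform $s$-tuples $f^b_{l,i}$ ($i\in[M]$) of polynomials of
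degree less than $d$, and uniform permutations $g^b_{l,j}$ ($j\in[N]$) of $G$.
\item Obtain $a^b_{l,i,j}\in G$ from $f^b_{l,i}(\alpha_j)$ by resampling each of its
$s$ components uniformly with probability $\eta:=\kappa/(8st)$. With
$\xi_{l,i}\in\F_2^{qn}$ uniform, form the table entries
\[
V_{l,i}:=\Big(\big(g^b_{l,j}(a^b_{l,i,j})\big)_{b,j},\ \xi_{l,i}\Big)\in\F_2^\ell .
\]
\item Choose uniform \emph{shifts} $w_{b,\mu}\in\Sq^{n_0}$ for all $b,\mu\in\K$.
\end{enumerate}
The public key consists of the tables and the shifts. The secret key consists of
all the data.

\paragraph{Encoding.}
For $m\in\bits^\lambda$, let $P_m\in\K[X]$ be the polynomial of degree less than
$\lambda$ whose coefficients are the bits of $m$. For a seed $\bi$, let $H_b(\bi)$
be segment $b$ of $\Psi(\sum_lV_{l,i_l})$. The encoder draws a uniform seed and
outputs the word $X(\bi,m)$ with segments
\begin{equation}\label{eq:codeword}
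X_b(\bi,m):=H_b(\bi)+w_{b,P_m(b)}\qquad(b\in\K).
\end{equation}

\paragraph{Decoding.}
The decoder outputs $\varnothing$ unless $(1-\delta)n\le|z|\le n$. For such $z$, it
aims to compute
\[
\mathcal M(z):=\{m\in\bits^\lambda:z\subseq X(\bi,m)\text{ for some seed }\bi\}.
\]
A \emph{window} is a string of length $\lceil(\theta+\kappa)n_0\rceil$, and a
\emph{window of $z$} is a substring of that length. For a window $y$ and a word
$w\in\Sq^{n_0}$ with blocks $w_1,\dots,w_N$, put
\[
S_j(y,w):=\{u\in G_0:y'\subseq\psi(u)+w_j
\text{ for some substring $y'$ of $y$ of length }\lceil\theta B\rceil\}.
\]
Write $\Sieve_b$ for the sieve run with the data $f^b,g^b$. We also use the
Guruswami--Sudan algorithm~\cite{GS}. Given $R\subseteq\K^2$, it finds in time
$\poly(|R|,J)$ all polynomials of degree less than $\lambda$ whose graphs contain
more than $\sqrt{\lambda|R|}$ points of $R$. It implements line~\ref{line:gs} of
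Algorithm~\ref{alg:dec}, because $\sqrt{\lambda n}\le\lambda\sqrt J<\kappa J$.

\begin{algorithm}[H]
\caption{$\Dec(\sk,z)$}\label{alg:dec}
\begin{algorithmic}[1]
\State run $\Sieve_b$ on $(S_j(y,w_{b,\mu}))_{j\in[N]}$ for all $b,\mu\in\K$ and all
       windows $y$ of $z$
\For{each seed $\bi$ output by one of these runs}
  \State $R(\bi,z)\gets\{(b,\mu):y\subseq H_b(\bi)+w_{b,\mu}
         \text{ for some window $y$ of }z\}$
  \If{$|R(\bi,z)|\le n$}
    \State find all $m$ such that the graph of $P_m$ has at least $\kappa J$ points
           in $R(\bi,z)$\label{line:gs}
    \State add to the output each such $m$ with $z\subseq X(\bi,m)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The constants $s$ and $\beta$ do not depend on $t$. By Lemma~\ref{lem:sieve}
and~\eqref{eq:sizes}, there is therefore an integer $C$, \emph{independent of $t$},
such that all three algorithms have running time and circuit size at most
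$\lambda^C$ for large $\lambda$. The test in line~\ref{line:out} of the sieve keeps
this true even for keys in which polynomial tuples repeat.

\begin{lemma}[Exact decoding]\label{lem:decode}
Fix $t\ge10\beta$. Except with negligible probability over the keys,
$\Dec(\sk,z)=\mathcal M(z)$ for every $z$ with $(1-\delta)n\le|z|\le n$.
\end{lemma}
\begin{proof}
Define $u^b_j(\bi)$ by~\eqref{eq:u} using $f^b,g^b$. We show that three properties
hold except with negligible probability, and then that they imply the lemma.

\emph{(i) Every sieve succeeds on every pair $(y,w)$.} For all $b$ and $l$ the
tuples $f^b_{l,i}$ are distinct, except with probability $JtM^2N^{-sd}$. By
Lemma~\ref{lem:embed}, the equal fibres of $\psi$, and the choice of $s$,
\[
|S_j(y,w)|/|G|\le n_0e^{-2\kappa^2B}\le2n_0N^{-4}\le N^{-2}.
\]
There are at most $q^{2n_0}\le N^{2sN}$ pairs $(y,w)$, and the resulting family of
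tuples does not depend on the keys. Lemma~\ref{lem:sieve} thus applies to all
segments at once, except with probability $J2^{-N}$.

\emph{(ii) Most blocks are clean.} Call block $(b,j)$ \emph{clean} for $\bi$ if
$u^b_j(\bi)\in G_0$ and no component of any $a^b_{l,i_l,j}$ was resampled. In that
case block $j$ of $H_b(\bi)$ equals $\psi(u^b_j(\bi))$. Fix $b$ and $\bi$, and
condition on the ordering and the polynomials. The blocks then fail to be clean
independently, each with probability at most $st\eta+1/N\le\kappa/4$. By
Hoeffding's inequality, except with probability $JM^te^{-\kappa^2N/8}$, every
segment has at most $\kappa N/2$ unclean blocks for every seed.

\emph{(iii) Always $|R(\bi,z)|\le n$.} Fix $\bi$, $z$, and the tables. The shifts
are independent and uniform, so the pairs $(b,\mu)$ enter $R(\bi,z)$ independently.
By Lemma~\ref{lem:embed}, each does so with probability at most
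$ne^{-2\kappa^2n_0}$. Hence
\[
\Pr\big[|R(\bi,z)|>n\big]\le\big(J^2ne^{-2\kappa^2n_0}\big)^n\le q^{-3n}.
\]
This survives a union bound over at most $2^\lambda q^{n+1}$ pairs $(\bi,z)$.

\emph{Correctness.} The last test of the decoder ensures that
$\Dec(\sk,z)\subseteq\mathcal M(z)$. Conversely, fix an embedding of $z$ in
$X(\bi,m)$. Since $|z|\ge(\theta+2\kappa)n$, at least $\kappa J$ segments each
contribute at least $(\theta+\kappa)n_0$ symbols to $z$. For every such $b$, some
window $y$ of $z$ satisfies $y\subseq X_b(\bi,m)$, and so $(b,P_m(b))\in R(\bi,z)$.

Take one such $b$ and $y$. By the same averaging, at least $\kappa N$ blocks each
contribute at least $\theta B$ symbols to $y$. By~(ii), at least $\kappa N/2$ of
them are clean, and for these $u^b_j(\bi)\in S_j(y,w_{b,P_m(b)})$. By~(i), the
corresponding run of $\Sieve_b$ outputs $\bi$. By~(iii), line~\ref{line:gs} is
executed for this seed. It finds $m$, which passes the last test.
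\end{proof}

\begin{lemma}[Pseudorandomness]\label{lem:pseudo}
Under Assumptions~\ref{ass:rs} and~\ref{ass:xor}, from any integer $c\ge1$ one can
compute $t\ge10\beta$ and $\lambda_0$ with the following property. For
$\lambda\ge\lambda_0$, no oracle circuit of size $\lambda^c$, given $\pk$,
distinguishes $\Enc(\pk,\cdot)$ from the uniform oracle with advantage greater than
$\lambda^{-c}$.
\end{lemma}
\begin{proof}
Take $t$ from Assumption~\ref{ass:xor} applied with the constant
$c':=2c+C+10\beta$. This is not circular, since $C$ does not depend on $t$. We move
from the real experiment to the ideal one in four steps.

\emph{Step 1: make the tables uniform.} Suppose we are given $JtMs$ words in $\F^N$.
Arrange them in $s$-tuples indexed by $(b,l,i)$, and regard each tuple as a word in
$G^N$. Choose independent uniform permutations $\tau^b_{l,j}$ of $G$, and apply
$\tau^b_{l,j}$ to coordinate $j$ of word $(b,l,i)$. Concatenating over $b$ and
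appending uniform $\xi_{l,i}$ produces tables. Uniform words give uniform tables.

Permuted Reed--Solomon samples of dimension $d$ and noise $\eta$ give exactly the
real tables. Indeed, uniform resampling commutes with $\pi_j$, and the maps
$g^b_{l,j}:=\tau^b_{l,j}\circ(\pi_j\times\dots\times\pi_j)$ are independent uniform
permutations, independent of the ordering, polynomials, and noise. The rest of the
experiment can be simulated from the tables alone. Since $\lambda\le N^t$, the
simulation has size polynomial in $N$. Assumption~\ref{ass:rs}, with
$\varepsilon=1/(4D)$ and a large enough constant, bounds the change in acceptance
probability by $\lambda^{-c}/4$.

\emph{Step 2: make the sums uniform.} One query at a time, replace
$\sum_lV_{l,i_l}$ by a fresh uniform vector. The other queries can be answered from
the tables, so each hybrid is simulated in size at most
$\lambda^{c+C+1}\le M^{c'}$. Also $\ell\le M^{1/\beta}$ by~\eqref{eq:sizes}.
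Assumption~\ref{ass:xor} bounds the total change by
$\lambda^cM^{-c'}\le\lambda^{-c}/4$.

\emph{Step 3: make the answers uniform.} Each answer is now a shift of $\Psi$
applied to a fresh uniform vector. Replacing all answers by uniform words costs at
most $\lambda^c2^{-n}\le\lambda^{-c}/4$.

\emph{Step 4: restore the real tables.} This costs at most $\lambda^{-c}/4$, as in
Step~1.
\end{proof}

\begin{proposition}[A PRC with an exact decoder]\label{prop:code}
Under Assumptions~\ref{ass:rs} and~\ref{ass:xor}, there is a choice $t=t(\lambda)$
for which the construction is a public-key PRC, \eqref{eq:sizes} holds for large
$\lambda$, and the conclusion of Lemma~\ref{lem:decode} holds.
\end{proposition}
\begin{proof}
For each $c$, let $t_c$ be the value given by Lemma~\ref{lem:pseudo}. We can compute
$\lambda_c$ such that the following hold for $t=t_c$ and all $\lambda\ge\lambda_c$:
the inequalities~\eqref{eq:sizes}, the time bound $\lambda^C$, the conclusion of
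Lemma~\ref{lem:pseudo}, and the bound $\lambda^{-c}$ on the failure probability in
Lemma~\ref{lem:decode}.

On input $1^\lambda$, spend $\lambda$ steps computing
$(t_1,\lambda_1),(t_2,\lambda_2),\dots$. Among the pairs obtained, let $c(\lambda)$
be the largest $c$ with $\lambda_c\le\lambda$, and use $t=t_{c(\lambda)}$. For the
finitely many $\lambda$ with no such pair, use an arbitrary code. The algorithms are
uniform and run in polynomial time. Since $c(\lambda)\to\infty$, the function
$\lambda^{-c(\lambda)}$ is negligible, and every PPT distinguisher eventually has
size at most $\lambda^{c(\lambda)}$.
\end{proof}

\subsection{Exact adversarial-deletion threshold}\label{sec:threshold}

It remains to bound $|\mathcal M(z)|$ below the threshold and to attack every code
at the threshold. We do both for $r$ messages at once.

\begin{lemma}[Separation of messages]\label{lem:separate}
Fix $r\ge2$ and a rational $\delta<1-\gm r$. For the code of
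Proposition~\ref{prop:code}, except with negligible probability over the keys,
$|\mathcal M(z)|\le r-1$ for every $z$ with $|z|\ge(1-\delta)n$.
\end{lemma}
\begin{proof}
The code is defined because $\gm r\ge1/q$. Put $\sigma:=1-\delta-\gm r>0$. Fix the
tables, $r$ distinct messages, and $r$ seeds. The $r$ message polynomials take
pairwise distinct values at all but at most $r^2\lambda$ points $b$. Outside those
segments, the codewords~\eqref{eq:codeword} use different shifts, and so are
independent and uniform.

Resampling the exceptional segments gives $r$ independent uniform words, and changes
the LCS length by at most $r^3\lambda n_0\le\sigma n/2$. By~\eqref{eq:mcd} and
$\E\mathcal L_n\le\gm rn$, the codewords have a common subsequence of length at
least $(1-\delta)n$ with probability at most $2e^{-\sigma^2n/(2r)}$. There are at
most $2^{2r\lambda}$ choices of messages and seeds, and $n\ge\lambda^3$.
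\end{proof}

\begin{lemma}[Collision at the endpoint]\label{lem:collision}
Fix $r\ge2$ and $\delta\in[1-\gm r,1]$. No public-key PRC with at least $r$
messages and list size $r-1$ is robust against $\Cpk$.
\end{lemma}
\begin{proof}
We use the channels of~\cite{DL}. Let $m_1,\dots,m_r$ be the first $r$ messages.
Channel $C_i$ places its input in position $i$ of an $r$-tuple, and fills each
position $j\ne i$ with a fresh encoding of $m_j$. It computes an LCS of the tuple by
a fixed deterministic dynamic program. It returns this string if the budget permits,
and otherwise returns its input. Thus $C_i\in\Cpk$.

Couple the $r$ experiments in which $C_i$ acts on an encoding of $m_i$, so that they
share the keys, the tuple $(x_1,\dots,x_r)$, and the decoder's coins. If
$\LCS(x_1,\dots,x_r)\ge\gm rn$, then the budget permits the deletions, and all
channels return the same string. The decoded list then misses some $m_i$. The $r$
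failure probabilities therefore sum to at least the probability in
Lemma~\ref{lem:transfer}, so they cannot all be negligible.
\end{proof}

\begin{theorem}[Exact multi-bit adversarial-deletion threshold]\label{thm:main}
Fix $q\ge2$ and $\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\delta\ge1-\gamma_q$, no uniquely decodable multi-bit public-key PRC
over $\Sq$ is robust against the class $\Cpk$ of Section~\ref{sec:model}.
\item[(b)] If $\delta<1-\gamma_q$ and Assumptions~\ref{ass:rs} and~\ref{ass:xor}
hold, there is a uniquely decodable public-key PRC over $\Sq$ with $\lambda$-bit
messages that is worst-case $\delta$-robust, and hence robust against $\Cpk$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) is Lemma~\ref{lem:collision} with $r=2$. For~(b), increase $\delta$ to a
rational number below $1-\gamma_q$ and take the code of
Proposition~\ref{prop:code}. Modify its decoder to output $\varnothing$ whenever it
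finds more than one message. Except with negligible probability over the keys, the
original decoder computes $\mathcal M(z)$ for all admissible $z$, and by
Lemma~\ref{lem:separate} these sets have at most one element. If $z$ comes from an
encoding of $m$, that element is $m$.
\end{proof}

\section{List decoding}\label{sec:list}

The same code is optimal for every constant list size. Part~(a) below extends the
binary list-decoding bound of~\cite{DL} to all fixed alphabets and to the endpoint.

\begin{theorem}[Exact list-decoding thresholds]\label{thm:list}
Fix $q\ge2$, $L\ge1$, and $\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\delta\ge1-\gm{L+1}$, no public-key PRC over $\Sq$ with at least
$L+1$ messages and list size $L$ is robust against the class $\Cpk$ of
Section~\ref{sec:model}.
\item[(b)] If $\delta<1-\gm{L+1}$ and Assumptions~\ref{ass:rs} and~\ref{ass:xor}
hold, there is a worst-case $\delta$-robust public-key PRC over $\Sq$ with
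$\lambda$-bit messages and list size $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) is Lemma~\ref{lem:collision} with $r=L+1$. For~(b), we may again assume
that $\delta$ is rational. Take the code of Proposition~\ref{prop:code}, and replace
any output of more than $L$ messages by $\varnothing$. Except with negligible
probability over the keys, the decoder computes $\mathcal M(z)$, and
Lemma~\ref{lem:separate} with $r=L+1$ shows that the replacement never occurs.
\end{proof}

\section{Scope of the threshold}\label{sec:scope}

The collision attack needs the public key in order to sample a competing codeword.
Against channels with no key, our code decodes uniquely well beyond $1-\gamma_q$.

\begin{theorem}[Exact key-independent threshold]\label{thm:indep}
Fix $q\ge2$ and $\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\delta\ge1-1/q$, no uniquely decodable multi-bit public-key PRC over
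$\Sq$ is robust against all key-independent PPT $\delta$-deletion channels.
\item[(b)] If $\delta<1-1/q$ and Assumptions~\ref{ass:rs} and~\ref{ass:xor} hold,
there is a uniquely decodable public-key PRC over $\Sq$ with $\lambda$-bit messages
that is robust against all key-independent $\delta$-deletion channels, including
computationally unbounded ones.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) is the majority argument of~\cite{DL} over a $q$-ary alphabet. The channel
keeps $\lceil n/q\rceil$ copies of the most frequent symbol, breaking ties by a
fixed rule. It has at most $q$ possible outputs, so two independent uniform inputs
give the same output with probability at least $1/q$. By pseudorandomness, the same
holds up to negligible error for encodings of two distinct messages. Their failure
probabilities then sum to at least $1/q-\negl(\lambda)$.

For~(b), assume that $\delta$ is rational. Take the code of
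Proposition~\ref{prop:code}, and replace any output of more than one message by
$\varnothing$. Let $m$ be the transmitted message. Condition on the tables, the
encoder's seed, the shifts $w_{b,P_m(b)}$ for all $b$, and the channel's coins. This
determines the codeword. Because the channel sees no key, it also determines the
received word $z$.

For $m'\ne m$ and any seed $\bi'$, the word $X(\bi',m')$ is conditionally uniform
outside the fewer than $\lambda$ segments where $P_{m'}$ and $P_m$ agree, and is
fixed on those. For large $\lambda$,
\[
|z|\ge(1/q+3\kappa)n\ge\lambda n_0+(1/q+\kappa)n .
\]
By Lemma~\ref{lem:embed} and a union bound over $m'$ and $\bi'$, we have
$\mathcal M(z)=\{m\}$ except with probability $2^{2\lambda}e^{-2\kappa^2n}$. This is
negligible, as is the probability that the decoder fails to compute
$\mathcal M(z)$.
\end{proof}

The last union bound also shows that any string fixed before key generation decodes
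to $\varnothing$ with overwhelming probability. Our codes therefore satisfy the
soundness requirement of~\cite{CG}, although Definition~\ref{def:prc} does not ask
for it.

The positive results have three limitations. First, they are conditional. Some
assumption is unavoidable, since a uniquely decodable, robust, multi-bit public-key
PRC is a public-key encryption scheme, but Assumption~\ref{ass:rs} is recent and
has had little cryptanalysis. Second, we obtain superpolynomial rather than
subexponential security, as trying all seeds takes time $\lambda^{O(t(\lambda))}$.
Third, the rate is polynomially small and the exponent $C$ is large, so the code is
not practical.

\section{Conclusion and open problems}\label{sec:conclusion}

Under the permuted Reed--Solomon and planted XOR assumptions, the collision attack
of Dehmel and Li is optimal over every fixed alphabet. With list size $L$, robustness
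against public-key-dependent channels that know their budget is possible exactly
when $\delta<1-\gm{L+1}$. Unique decoding against key-independent channels is
possible exactly when $\delta<1-1/q$. Lowering any of these thresholds would refute
one of the two assumptions.

It remains open whether public-key PRCs can reach the same thresholds from LPN or
LWE alone, with subexponential security, or at constant rate.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. It has not
been independently refereed.

\end{document}
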